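# WHEN THE BASIC CONSTRAINT QUALIFICATION AND MPEC-ACQ COINCIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow proved that their Abadie-type constraint qualification (MPEC-ACQ) coincides with the basic CQ of Luo, Pang and Ralph if the lower level is a complementarity problem and there are no upper-level constraints. We determine how far this extends to variational inequalities whose constraints are convex, twice continuously differentiable and satisfy Slater's condition. The answer is a condition on active sets. If it holds, and the upper-level constraints satisfy the ordinary Abadie CQ, then the basic CQ is equivalent to MPEC-ACQ for the KKT reformulation at any one multiplier. If it fails, we construct from the given constraints a one-parameter projection problem which satisfies the basic CQ but violates MPEC-ACQ at every multiplier. In the same sense, the condition is exact for the transfer of error bounds (with upper-level constraints on the upper-level variable only), and a weak form of it is exact for the absence of spurious local minimizers. Finally, for a fixed lower-level set with analytic constraints, a surjective parameter derivative and no upper-level constraints, MPEC-ACQ is itself equivalent to the active set condition.

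**Key Words.** Mathematical programs with equilibrium constraints, Abadie constraint qualification, basic constraint qualification, KKT reformulation, error bounds.

## 1 Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$\min\ f(u,y)\quad\text{s.t.}\quad (u,y)\in Z,\quad y\in \mathrm{SOL}\big(F(u,\cdot),C(\xi(u))\big), \tag{1}$$

where $Z:=\{(u,y)\mid r(u,y)\le 0\}$, $C(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\}$, and SOL is the solution set of a variational inequality. The choice $\xi(u)=u$ gives the format of [11]. Allowing a general $\xi$ makes the class of programs built on $g$ closed under reparametrization. Problem (1) is commonly replaced by its *KKT reformulation*

$$\begin{aligned}\min\ & f(u,y)\\ \text{s.t. }& r(u,y)\le0,\quad F(u,y)+g_y'(\xi(u),y)^T\lambda=0,\\ &\lambda\ge0,\quad g(\xi(u),y)\le0,\quad \lambda^Tg(\xi(u),y)=0 .\end{aligned}\tag{2}$$

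Each formulation has its own Abadie-type condition: the basic CQ [11] for (1), and MPEC-ACQ [5] for (2). Ralph asked whether the two are identical. Flegel and Kanzow [5, Section 4] showed that they are if $g(x,y)=-y$ and there are no upper-level constraints.

Later work showed that (1) and (2) can differ considerably once the lower level violates the linear independence CQ (LICQ). For bilevel programs, Dempe and Dutta [3] found that (2) may have spurious local minimizers. Inner semicontinuity of the multiplier map excludes these, see [2]. For $g$ independent of $x$, Adam, Henrion and Outrata [1] proved that the calmness conditions of the two formulations are equivalent under LICQ, but not under the Mangasarian-Fromovitz CQ. Gfrerer and Ye [6] gave an example in which (2) violates even the Guignard-type CQ. These results leave a gap between LICQ and individual counterexamples.

We close this gap for convex $C^2$ constraints satisfying Slater's condition. The dividing line is an *active set condition* (ASC): every nearby active set that can carry a multiplier must already be an active set of the linearized lower-level cone. Under ASC, Ralph's question has a positive answer whenever $Z$ satisfies the ordinary Abadie CQ. Conversely, **every** constraint function violating ASC gives rise to a counterexample. Unique multipliers do not imply ASC, and neither do affine constraints. On the other hand, ASC can hold when the constant rank CQ (CRCQ) [9] fails.

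Section 2 recalls the constraint qualifications. Section 3 introduces ASC and derives its effect on the multipliers. Section 4 contains the equivalence theorem, the counterexamples, and a rigidity theorem for fixed analytic constraints. Section 5 collects the results.

All vector norms are Euclidean, and $a_+$ is the positive part of $a$. A subscript $S$ selects the components or rows indexed by $S$, and $\mathbf 1_S$ is the indicator vector of $S$. We write $\mathcal T(p;X)$ for the Bouligand tangent cone of $X$ at $p$. The letter $c$ denotes positive constants which may change from line to line.

## 2 Constraint Qualifications and Error Bounds

Throughout, we fix a $C^2$ function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ with all $g_i(x,\cdot)$ convex, and a point $z^*=(x^*,y^*)$ with $y^*\in C(x^*)$. We assume Slater's condition: $g(x^*,\hat y)<0$ for some $\hat y$. Constraints that are inactive at $z^*$ affect none of the local properties below, so we omit them and assume $g(z^*)=0$. Put

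$$\Gamma:=\{z\mid g(z)\le0\},\quad I(z):=\{i\mid g_i(z)=0\},\quad A(z):=g'_y(z),\quad A:=A(z^*).$$

By convexity, a suitable multiple $\hat v$ of $\hat y-y^*$ satisfies, for all $z$ near $z^*$,

$$A(z)\hat v\le-\mathbf 1,\qquad\text{hence}\qquad \|\lambda\|\le\|\hat v\|\,\|A(z)^T\lambda\|\quad\forall\lambda\ge0. \tag{3}$$

For $z\in\Gamma$ and $w\in\mathbb R^m$, define

$$M(z,w):=\{\lambda\ge0\mid A(z)^T\lambda=w,\ \operatorname{supp}\lambda\subseteq I(z)\},$$

and let $\mathcal G$ be the set of pairs $(z,w)$ with $z\in\Gamma$ and $M(z,w)\ne\emptyset$. For $z=(x,y)$ near $z^*$, Slater's condition shows that $(z,w)\in\mathcal G$ if and only if $w$ lies in the normal cone $\mathcal N(z)$ of $C(x)$ at $y$.

We also fix $w^*\in\mathcal N(z^*)$. Then $M:=M(z^*,w^*)$ is a nonempty polytope. Let $J^*$ be the union of the supports of its elements, and let $\lambda^0\in M$ have support $J^*$.

A program (1) with reference point $p^*=(u^*,y^*)\in Z$ is called *admissible* if

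- $f,F,r$ are $C^1$ and $\xi$ is $C^2$,
- $\xi(u^*)=x^*$ and $F(p^*)=-w^*$,
- the system $r\le0$ satisfies the ordinary Abadie CQ at $p^*$.

The last requirement removes a trivial discrepancy: MPEC-ACQ linearizes $r$, whereas the basic CQ does not.

Let $\mathcal F$ and $\mathcal F_{\rm KKT}$ be the feasible sets of (1) and (2), and put $\mathcal T:=\mathcal T(p^*;\mathcal F)$. To a point $p=(u,y)$ and a direction $dp=(du,dy)$ we associate

$$z(p):=(\xi(u),y),\qquad dz:=(\xi'(u^*)du,\,dy),\qquad dw:=-F'(p^*)dp .$$

For $\lambda\in M$, the MPEC-linearized cone $\mathcal T^{lin}_{\rm MPEC}(\lambda)$ of (2) at $(p^*,\lambda)$ consists of all $(dp,\mu)$ with $dp\in\mathcal T(p^*;Z)$ and

$$\begin{aligned}&dw=D(\lambda)dz+A^T\mu,\\ &g_i'(z^*)dz=0&&\text{if }\lambda_i>0,\\ &\mu_i\ge0,\quad g_i'(z^*)dz\le0,\quad \mu_i\,g_i'(z^*)dz=0&&\text{if }\lambda_i=0 .\end{aligned}\tag{4}$$

Here $D(\lambda)$ is the Jacobian of $z\mapsto A(z)^T\lambda$ at $z^*$. As in [5, Lemma 3.2], first order expansion shows that, for $t_k\searrow0$,

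$$\lambda^k\in M(z^k,w^k),\quad \frac{(z^k-z^*,\,w^k-w^*,\,\lambda^k-\lambda)}{t_k}\to(dz,dw,\mu)\quad\Longrightarrow\quad(4). \tag{5}$$

System (4) is also the KKT system of the affine variational inequality that defines the map $\mathcal{LS}_{(p^*,\lambda)}$ of [11], see [5, Section 4]. Therefore

$$L_\lambda:=\{dp\mid\exists\mu:(dp,\mu)\in\mathcal T^{lin}_{\rm MPEC}(\lambda)\}=\mathcal T(p^*;Z)\cap\mathrm{Gr}(\mathcal{LS}_{(p^*,\lambda)}).$$

**Definition 2.1** ([11], [5]) *The* basic CQ *holds if $\mathcal T=\bigcup_{\lambda\in M'}L_\lambda$ for some nonempty $M'\subseteq M$. The* full CQ *holds if one can take $M'=M$.* MPEC-ACQ holds at $\lambda\in M$ *if $\mathcal T((p^*,\lambda);\mathcal F_{\rm KKT})=\mathcal T^{lin}_{\rm MPEC}(\lambda)$.*

We also compare two error bounds, which correspond to the calmness conditions in [1]. Let

$$\rho(p,\lambda'):=\|F(p)+A(z(p))^T\lambda'\|+\|\min\{\lambda',-g(z(p))\}\| .$$

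The distance to the empty set is $+\infty$, and $\mathcal N(z):=\emptyset$ for $z\notin\Gamma$.

- **(E)** $\operatorname{dist}(p,\mathcal F)\le c\operatorname{dist}\big(-F(p),\mathcal N(z(p))\big)$ for all $p\in Z$ near $p^*$.
- **(E$_\lambda$)** $\operatorname{dist}((p,\lambda'),\mathcal F_{\rm KKT})\le c\,\rho(p,\lambda')$ for all $(p,\lambda')$ near $(p^*,\lambda)$ with $p\in Z$.

One half of Ralph's question needs no further assumption. Part (a) below goes back to [11]; we include its short proof.

**Proposition 2.2** *For every admissible program the following statements hold:*

*(a) $\mathcal T\subseteq\bigcup_{\lambda\in M}L_\lambda$.*

*(b) If MPEC-ACQ holds at $\lambda$, then $L_\lambda\subseteq\mathcal T$. Hence MPEC-ACQ at all $\lambda\in M$ implies the full CQ.*

**Proof.** (a) Let $p^k\in\mathcal F$ with $(p^k-p^*)/t_k\to dp$, and choose multipliers $\lambda^k$ for $p^k$. By (3), we may assume that $\lambda^k\to\lambda\in M$ and that all $\lambda^k$ have the same support $S\supseteq\operatorname{supp}\lambda$. Then $g'(z^*)dz\le0$, $g_S'(z^*)dz=0$, and

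$$A^T(\lambda^k-\lambda)/t_k\to dw-D(\lambda)dz .$$

The vectors $(\lambda^k-\lambda)/t_k$ lie in the polyhedral cone $\{\mu\mid\operatorname{supp}\mu\subseteq S,\ \mu_i\ge0\text{ if }\lambda_i=0\}$. Its image under $A^T$ is closed, so some $\mu$ in this cone satisfies (4).

(b) The map $(p,\lambda)\mapsto p$ sends $\mathcal F_{\rm KKT}$ into $\mathcal F$. $\square$

In the last implication, not even one multiplier can be left out.

**Example 2.3** Let $u=x\in\mathbb R^3$, $y\in\mathbb R^3$, $Z=\mathbb R^6$, $p^*=0$, and

$$g_{1,2}=y_1\pm(x_1+x_2y_2+x_3y_3),\qquad F=(-1,\,x_3^2,\,0).$$

With $s:=\lambda_1-\lambda_2$, the stationarity equations in (2) read

$$\lambda_1+\lambda_2=1,\qquad x_3^2+sx_2=0,\qquad sx_3=0 .$$

At each $\lambda\in M$ with $s\ne0$, MPEC-LICQ holds, hence so does MPEC-ACQ [5]. For these multipliers, $L_\lambda\subseteq\{dx_2=0\}$. Since the $x_2$-axis is feasible, a set $M'$ as in Definition 2.1 would have to contain $(\frac12,\frac12)$. But $L_{(1/2,1/2)}$ contains the $x_3$-axis, while $x_3=0$ on $\mathcal F$. Thus the basic CQ fails.

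## 3 An Active Set Approach to Lower-Level Multipliers

Section 3.1 defines ASC, and Section 3.2 gives sufficient conditions for it. Section 3.3 shows that ASC, although it only concerns index sets, forces quantitative stability of the multipliers.

### 3.1 The Active Set Condition

Let $K:=\{v\mid Av\le0\}$ be the linearized cone of $C(x^*)$ at $y^*$. An index set $J$ is *facial* if

$$J=\{i\mid(Av^J)_i=0\}\quad\text{for some }v^J\in K.$$

The full index set is facial, and adding such vectors shows that intersections of facial sets are facial. Hence every index set $S$ lies in a smallest facial set $\bar S$.

Put $N_S:=\{A^T\theta\mid\theta\ge0,\ \operatorname{supp}\theta\subseteq S\}$. We call $S$ a *carrier* if $w^*\in N_S$, that is, if $S$ contains the support of some $\lambda\in M$.

**Lemma 3.1**

*(a) If $J$ is facial, $\theta\ge0$ and $A^T\theta\in N_J$, then $\operatorname{supp}\theta\subseteq J$.*

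*(b) For every $S$ there is a vector $\nu^S$ supported in $\bar S$ such that $A^T\nu^S=0$ and $\nu^S_i>0$ for all $i\in\bar S\setminus S$.*

*(c) For every $\bar w$ there is $\kappa>0$ such that the conditions $\|z-z^*\|\le\kappa$, $\eta\ge0$ and $\|A(z)^T\eta-\bar w\|\le2\kappa$ imply $\bar w\in N_{\operatorname{supp}\eta}$.*

**Proof.** (a) We have $\theta^TAv^J=0$, and $(Av^J)_i<0$ for $i\notin J$.

(b) Let $i\in\bar S\setminus S$. Every $v\in K$ with $A_Sv=0$ satisfies $(Av)_i=0$. By Farkas' lemma, there is $\nu$ with $A^T\nu=0$, $\nu_i>0$, and $\nu_k\ge0$ for $k\notin S$. From $\nu^TAv^{\bar S}=0$ we get $\nu_k=0$ for $k\notin\bar S$. Now sum these vectors over $i$.

(c) Otherwise there are $z^k\to z^*$ and $\eta^k\ge0$ with a common support $S$ such that $A(z^k)^T\eta^k\to\bar w\notin N_S$. By (3), the $\eta^k$ are bounded, and a cluster point gives a contradiction. $\square$

By (a), every facial carrier contains $J^*$. The set $J^*$ is itself facial, because $\lambda^0+\varepsilon\nu^{J^*}$ lies in $M$ and has support $\overline{J^*}$ for small $\varepsilon>0$. By (c), the support of every element of $M(z,w)$ is a carrier if $(z,w)$ is near $(z^*,w^*)$.

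**Definition 3.2** *The* active set condition (ASC) *holds if, for all $z\in\Gamma$ near $z^*$,*

$$I(z)\text{ is a carrier}\ \Longrightarrow\ I(z)\text{ is facial}.$$

*The* weak active set condition (WASC) *holds if, for all $z\in\Gamma$ near $z^*$,*

$$I(z)\text{ is a carrier}\ \Longrightarrow\ I(z)\supseteq J^* .$$

Both conditions depend only on $(g,z^*,w^*)$, and ASC implies WASC. The latter is an identification property in the spirit of [4]. It holds whenever $M$ is a singleton.

### 3.2 Sufficient Conditions for ASC

**Lemma 3.3** *Let $z^k=(x^k,y^k)\in\Gamma$ tend to $z^*$, with $I(z^k)=S$ and $J:=\bar S\ne S$. Then there is no sequence $\tilde y^k$ with $g_J(x^k,\tilde y^k)=0$ and $\|\tilde y^k-y^k\|=O(\|g_J(z^k)\|)$.*

**Proof.** Put $\rho_k:=\|g_J(z^k)\|>0$ and $\varphi:=(\nu^S)^Tg$. The signs of $\nu^S$ give $\varphi(z^k)\le-c\rho_k$. On the other hand, $\nabla_y\varphi(z^*)=0$. Such a sequence would therefore give $\varphi(z^k)=\varphi(z^k)-\varphi(x^k,\tilde y^k)=o(\rho_k)$. $\square$

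We call $B\subseteq J$ a *basis* of $J$ if the rows of $A_B$ form a basis of the row space of $A_J$.

**Theorem 3.4** *ASC follows from the condition*

**(V)** *every facial carrier $J$ has a basis $B$ such that $g_J$ vanishes on $\{z\mid g_B(z)=0\}$ near $z^*$.*

*Condition (V) holds if, for every facial carrier $J$, the full Jacobian $g_J'(z)$ has the same rank as $A_J$ for all $z$ near $z^*$. In particular, it holds under lower-level LICQ, and under CRCQ if $g$ does not depend on $x$.*

**Proof.** If ASC fails, there is a sequence as in Lemma 3.3 for which $J$ is a facial carrier. Take $B$ from (V). Since $A_B$ has full row rank, the implicit function theorem yields $\tilde y^k$ with $g_B(x^k,\tilde y^k)=0$ and $\|\tilde y^k-y^k\|\le c\|g_B(z^k)\|$. By (V), this contradicts Lemma 3.3.

Under the rank assumption, each $\nabla g_j(z)$ with $j\in J$ is a linear combination of the $\nabla g_i(z)$ with $i\in B$. Hence $g_j$ is locally constant on the manifold $\{g_B=0\}$. $\square$

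**Example 3.5** Consider the six constraints $y_4\pm y_i\le0$, $i=1,2,3$, at $y^*=0\in\mathbb R^4$. A proper facial set contains at most one constraint from each pair, so its gradients are linearly independent. The full set has rank 4. Hence ASC holds, and it persists when convex $C^2$ functions of $y$ with zero value and gradient at $0$ are added to the constraints. Adding $y_3^2$ to $y_4+y_1$ destroys CRCQ, because the rank of the four gradients with $i=1,2$ then jumps from 3 to 4.

### 3.3 Stability of the Multipliers

The first lemma uses the penalization technique for error bounds, cf. [8].

**Lemma 3.6** *Assume that WASC holds and $S=J^*$, or that ASC holds and $S$ is a carrier. Then there is $c>0$ such that, for every $z=(x,y)$ near $z^*$, some $y'\in C(x)$ satisfies*

$$g_S(x,y')=0,\qquad\|y'-y\|\le c\big(\|g_S(z)\|+\|g(z)_+\|\big).$$

**Proof.** We first find $\theta\ge0$ with support $S$ such that $\bar w:=A^T\theta$ has the following property for all $z'\in\Gamma$ near $z^*$:

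$$\bar w\in N_{I(z')}\ \Longrightarrow\ S\subseteq I(z'). \tag{6}$$

In the first case, take $\theta=\lambda^0$. In the second case, take $\theta=\lambda+\varepsilon\mathbf 1_S$, where $\lambda\in M$ is supported in $S$. Choose $\varepsilon>0$ so small that $\bar w$ lies in none of the finitely many closed cones $N_R$ that miss $w^*$. Then $\bar w\in N_{I(z')}$ makes $I(z')$ a carrier, hence facial, and (6) follows from Lemma 3.1(a).

By (3), the point $(x,\,y+\|g(z)_+\|\hat v)$ belongs to $\Gamma$. Moving to it changes $y$ and $g_S$ by $O(\|g(z)_+\|)$, so we may assume $z\in\Gamma$. Take $\kappa$ from Lemma 3.1(c), and let $y'$ minimize

$$-\theta^Tg(x,\cdot)+\kappa\|\cdot-y\|$$

over $C(x)$. The first term is nonnegative on $C(x)$. Thus a minimizer exists, and

$$\kappa\|y'-y\|\le-\theta^Tg(z)\le\|\theta\|\,\|g_S(z)\| .$$

Put $z':=(x,y')$. The optimality condition gives $\eta\ge0$, supported in $I(z')$, with $\|A(z')^T(\theta-\eta)\|\le\kappa$. For $z$ close to $z^*$, we also have $\|z'-z^*\|\le\kappa$ and $\|A(z')^T\theta-\bar w\|\le\kappa$. Lemma 3.1(c) yields $\bar w\in N_{I(z')}$, and (6) gives $g_S(z')=0$. $\square$

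For a facial set $J$, put $K_J:=K\cap\ker A_J$. This cone contains a neighborhood of $v^J$ in $\ker A_J$.

**Lemma 3.7** *Assume that WASC holds and $J=J^*$, or that ASC holds and $J$ is a facial carrier. Then $\operatorname{rank}A_J(z)=\operatorname{rank}A_J$ for all $z\in\Gamma$ near $z^*$ with $g_J(z)=0$.*

**Proof.** Choose a basis $v_1,\dots,v_s$ of $\ker A_J$ inside $K_J$. Fix such a point $z=(x,y)$ and put $\varepsilon:=\|A(z)-A\|$. For $t\searrow0$,

$$g(x,y+tv_j)=\big[g(z)+tAv_j\big]+t(A(z)-A)v_j+o(t).$$

The bracket is nonpositive and vanishes on $J$. Lemma 3.6 therefore gives points $y'(t)$ with

$$g_J(x,y'(t))=0,\qquad\|y'(t)-y-tv_j\|\le c\,\varepsilon t+o(t),$$

where $c$ does not depend on $z$. A cluster point $v_j'$ of $(y'(t)-y)/t$ satisfies $A_J(z)v_j'=0$ and $\|v_j'-v_j\|\le c\varepsilon$. For small $\varepsilon$, the $v_j'$ are linearly independent, so $\operatorname{rank}A_J(z)\le\operatorname{rank}A_J$. The reverse inequality holds by continuity. $\square$

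On matrices of a fixed rank, the pseudoinverse is locally Lipschitz continuous [12]. At the points of Lemma 3.7, the pseudoinverse $A_J(z)^\dagger$ is therefore bounded. Moreover, the orthogonal projectors onto $\ker A_J(z)$ and $\ker A_J(z)^T$ differ from those at $z^*$ by $O(\|z-z^*\|)$. Below, vectors in $\mathbb R^J$ are identified with vectors supported in $J$.

**Proposition 3.8** *There is $c>0$ such that the following holds for all $(z,w)\in\mathcal G$ near $(z^*,w^*)$.*

*(a) Under WASC, $\operatorname{dist}(\lambda,M(z,w))\le c\,\|(z,w)-(z^*,w^*)\|$ for all $\lambda\in M$.*

*(b) Under ASC, $\operatorname{dist}(\lambda,M(z,w))\le c\,\|A(z)^T\lambda-w\|$ for all $\lambda\ge0$.*

**Proof.** (a) Let $\tau:=\|(z,w)-(z^*,w^*)\|$ and pick $\lambda'\in M(z,w)$. Its support is a carrier, so $J^*\subseteq I(z)$. By (3), $\|A^T\lambda'-w^*\|\le c\tau$. Hoffman's error bound for linear systems [7] gives $\bar\lambda\in M$ with $\|\lambda'-\bar\lambda\|\le c\tau$.

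For a constant $R$ chosen below and $\tau\le1/R$, put

$$\lambda^\tau:=(1-R\tau)\lambda+R\tau\lambda^0\in M.$$

The vector $\lambda^\tau-\bar\lambda$ lies in $\ker A_{J^*}^T$, and its norm is at most the diameter of $M$. Let $\nu$ be its projection onto $\ker A_{J^*}(z)^T$, and set $\lambda'':=\lambda'+\nu$. Then $A(z)^T\lambda''=w$ and $\operatorname{supp}\lambda''\subseteq I(z)$. By Lemma 3.7, $\|\lambda''-\lambda^\tau\|\le c_0\tau$ with $c_0$ independent of $R$.

For $i\notin J^*$ we have $\lambda_i''=\lambda_i'\ge0$. For $i\in J^*$ we have $\lambda_i''\ge(R\lambda_i^0-c_0)\tau$, which is nonnegative once $R$ is large. Thus $\lambda''\in M(z,w)$ and $\|\lambda''-\lambda\|\le c\tau$.

(b) Let $\lambda'$ be the projection of $\lambda$ onto $M(z,w)$, and put

$$\delta:=\lambda-\lambda',\qquad S:=\operatorname{supp}\lambda',\qquad J:=\bar S .$$

Both $S$ and $I(z)$ are carriers. By ASC, $I(z)$ is facial, so $J\subseteq I(z)$ and Lemma 3.7 applies to $J$. Since there are only finitely many sets $S$, the constants below are uniform.

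The optimality conditions of the projection give a vector $v$ such that $\eta:=A(z)v-\delta$ vanishes on $S$ and is nonnegative on $I(z)$. Let $\nu$ be the projection of $\nu^S$ onto $\ker A_J(z)^T$. For $z$ near $z^*$, its components in $J\setminus S$ have a uniform positive lower bound. From

$$0=\nu^TA(z)v=\nu^T\delta+\sum_{i\in J\setminus S}\nu_i\eta_i$$

we obtain $\|\eta_J\|\le c\|\delta\|$, and hence $\|A_J(z)v\|\le c\|\delta\|$.

Let $e$ be the projection of $v^J$ onto $\ker A_J(z)$. The numbers $(A(z)e)_i$ with $i\notin J$ have a uniform negative upper bound. For a sufficiently large constant $R$, define

$$\tilde v:=A_J(z)^\dagger A_J(z)v-R\|\delta\|e,\qquad\tilde\eta:=A(z)\tilde v-\delta .$$

Then $\|\tilde v\|\le c\|\delta\|$, $\tilde\eta_J=\eta_J$, and $\tilde\eta\ge0$. In particular, $\tilde\eta^T\lambda'=0$. Consequently,

$$\|\delta\|^2=\delta^T(A(z)\tilde v-\tilde\eta)=\tilde v^T(A(z)^T\lambda-w)-\tilde\eta^T\lambda\le c\,\|\delta\|\,\|A(z)^T\lambda-w\|.\qquad\square$$

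## 4 Comparison between the Two Formulations

### 4.1 Equivalence under ASC

**Theorem 4.1** *Consider an admissible program.*

*(a) Under WASC, $\mathcal T\subseteq L_\lambda$ for every $\lambda\in M$. Moreover, for every $\lambda\in M$, the point $(p^*,\lambda)$ is a local minimizer of (2) if and only if $p^*$ is a local minimizer of (1).*

*(b) Under ASC, the cone $L_\lambda$ does not depend on $\lambda\in M$, and the following are equivalent: the basic CQ, the full CQ, MPEC-ACQ at some $\lambda\in M$, and MPEC-ACQ at every $\lambda\in M$.*

*(c) Under ASC, if $r$ does not depend on $y$, then (E) is equivalent to (E$_\lambda$) for each $\lambda\in M$.*

**Proof.** (a) Let $p^k\in\mathcal F$ tend to $p^*$. Proposition 3.8(a) gives multipliers $\lambda^k$ for $p^k$ with $\|\lambda^k-\lambda\|\le c\|p^k-p^*\|$. Passing to convergent difference quotients and using (5), we get $\mathcal T\subseteq L_\lambda$. The same lifting shows that local optimality passes from (2) to (1). The converse is immediate.

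(b) Let $(dp,\mu)\in\mathcal T^{lin}_{\rm MPEC}(\lambda)$ and $\tilde\lambda\in M$. The set $S:=\operatorname{supp}\lambda\cup\operatorname{supp}\mu$ is a carrier. By (4), $\|g_S\|+\|g_+\|=o(t)$ at $z^*+t\,dz$. Lemma 3.6 gives points $z^t=z^*+t\,dz+o(t)$ in $\Gamma$ with $g_S(z^t)=0$. For small $t>0$, put

$$w^t:=A(z^t)^T(\lambda+t\mu)=w^*+t\,dw+o(t).$$

Then $(z^t,w^t)\in\mathcal G$. By Proposition 3.8(a), $M(z^t,w^t)$ contains a point $\tilde\lambda+O(t)$. Now (5) shows that $dp\in L_{\tilde\lambda}$.

Hence all cones $L_\lambda$ coincide, and the basic and full CQ are equivalent. By Proposition 2.2, both follow from MPEC-ACQ at a single multiplier.

Conversely, assume the full CQ, and let $\lambda\in M$ and $(dp,\mu)\in\mathcal T^{lin}_{\rm MPEC}(\lambda)$. There are points $p^k=p^*+t_k\,dp+o(t_k)$ in $\mathcal F$. By (4), for large $k$,

$$\lambda+t_k\mu\ge0,\qquad A(z(p^k))^T(\lambda+t_k\mu)+F(p^k)=o(t_k).$$

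Proposition 3.8(b) provides multipliers $\lambda+t_k\mu+o(t_k)$ for $p^k$. Thus $(dp,\mu)$ is tangent to $\mathcal F_{\rm KKT}$.

(c) Assume (E$_\lambda$). Let $p\in Z$ be near $p^*$ with $z(p)\in\Gamma$. Let $w$ be the point of $\mathcal N(z(p))$ nearest to $-F(p)$, and put $\sigma:=\|F(p)+w\|$. If $\sigma\ge\|p-p^*\|$, then $\operatorname{dist}(p,\mathcal F)\le\sigma$. Otherwise $w$ is near $w^*$, and Proposition 3.8(a) gives $\lambda'\in M(z(p),w)$ near $\lambda$. Since $\rho(p,\lambda')=\sigma$, (E) follows.

Assume (E). Let $(p,\lambda')$ be near $(p^*,\lambda)$ with $p=(u,y)\in Z$, and write $\rho:=\rho(p,\lambda')$. The set $S:=\{i\mid\lambda_i'>\rho\}$ contains $\operatorname{supp}\lambda$, so it is a carrier. By the definition of $\rho$,

$$g_i(z(p))\le\rho\ \ \forall i,\qquad|g_i(z(p))|\le\rho\ \ \forall i\in S,\qquad|\lambda_i'|\le\rho\ \ \forall i\notin S .$$

Let $\lambda^1$ agree with $\lambda'$ on $S$ and vanish elsewhere. Lemma 3.6 gives a point $p^1=(u,y^1)$ within $c\rho$ of $p$ such that $z(p^1)\in\Gamma$ and $g_S(z(p^1))=0$. It lies in $Z$ because $r$ does not depend on $y$.

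The vector $A(z(p^1))^T\lambda^1$ belongs to $\mathcal N(z(p^1))$ and is within $c\rho$ of $-F(p^1)$. Hence (E) gives $p^2\in\mathcal F$ within $c\rho$ of $p$. Then $\|F(p^2)+A(z(p^2))^T\lambda^1\|\le c\rho$, and Proposition 3.8(b) gives a multiplier for $p^2$ within $c\rho$ of $\lambda^1$. This proves (E$_\lambda$). $\square$

### 4.2 A Counterexample for Every Violation of ASC

We use the curve selection lemma [10]: if a point lies in the closure of a semianalytic set $X$, then some real analytic curve $\gamma$ starts at this point and satisfies $\gamma(s)\in X$ for all small $s>0$.

**Theorem 4.2** *Suppose that ASC fails. Then there is an admissible program with one upper-level variable $t$, with $p^*=(0,y^*)$, $Z=U\times\mathbb R^m$ and $F(t,y)=y-b(t)$, such that*

*(a) the full CQ and (E) hold;*

*(b) MPEC-ACQ and (E$_\lambda$) fail at every $\lambda\in M$;*

*(c) if WASC fails too, then $(p^*,\lambda^0)$ is a local minimizer of (2), but $p^*$ is not a local minimizer of (1).*

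*If $g$ is real analytic, one can take $U=\mathbb R$, so that there are no upper-level constraints.*

**Proof.** *Construction.* Put $\Gamma_S:=\{z\in\Gamma\mid I(z)=S\}$. We choose a carrier $S$ with $z^*\in\operatorname{cl}\Gamma_S$, an index $j\notin S$ and a vector $\theta$ as follows.

- Case 1: WASC fails. Choose $S$ and $j\in J^*\setminus S$, and put $\theta:=0$.
- Case 2: WASC holds. Choose $S$ and $j\in\bar S\setminus S$, and put $\theta:=\mathbf 1_S$.

We need a $C^\infty$ curve $\zeta(t)=(\xi(t),\chi(t))$ and a closed set $U$ with $\mathcal T(0;U)=\mathbb R$ such that

$$\zeta(0)=z^*,\qquad\zeta'(0)=0,\qquad\zeta(t)\in\Gamma_S\ \text{ for all small }t\in U\setminus\{0\}.$$

If $g$ is analytic, apply the curve selection lemma to $\Gamma_S$. Put $\zeta(t):=\gamma(t^2)$ near $0$, extend it smoothly, and take $U=\mathbb R$.

In general, pick $z^k\in\Gamma_S$ with $\|z^k-z^*\|\le4^{-k^2}$. Let $\psi$ be an even $C^\infty$ function with $\psi(1)=1$ and support in $\{\frac12<|t|<2\}$. Put

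$$\zeta(t):=z^*+\sum_{k\ge1}\psi(4^kt)(z^k-z^*),\qquad U:=\{0\}\cup\{\pm4^{-k}\mid k\ge1\}. \tag{7}$$

The series converges uniformly with all its derivatives, and $\zeta(\pm4^{-k})=z^k$. Let $r\ge0$ be a $C^\infty$ function of $t$ with zero set $U$. Since $r'(0)=0$, the constraint $r\le0$ satisfies the Abadie CQ at $0$.

Choose $\bar\lambda\in M$ supported in $S$, and define

$$b(t):=\chi(t)+A(\zeta(t))^T(\bar\lambda+t\theta),\qquad f(t,y):=t .$$

This program is admissible, and $b'(0)=A^T\theta$. For small $t$, the lower level has a unique solution $y(t)$, the projection of $b(t)$ onto $C(\xi(t))$. By Slater's condition, $y(t)\to y^*$ as $t\to0$. Moreover,

$$y(t)=\chi(t)\quad\text{and}\quad g_j(\xi(t),y(t))<0 \tag{8}$$

for all small $t\in U$ with $t>0$, because $\bar\lambda+t\theta$ is then a multiplier at $\chi(t)$. In Case 1, (8) also holds for small $t\in U$ with $t<0$.

(a) Since $\xi'(0)=0$, system (4) is the KKT system of

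$$\min_{dy}\ \tfrac12dy^T(I+Q_\lambda)dy-dt\,\theta^TA\,dy\quad\text{s.t.}\quad A\,dy\le0,\ \ A_{\operatorname{supp}\lambda}\,dy=0,$$

where $Q_\lambda:=\sum_i\lambda_i\nabla^2_{yy}g_i(z^*)$ is positive semidefinite. This program has exactly one solution for each $dt$. Hence $L_\lambda$ consists of two rays, one with $dt>0$ and one with $dt<0$.

We have $\mathcal T\subseteq L_\lambda$ for every $\lambda\in M$. In Case 1 this follows from Proposition 2.2(a), since all $L_\lambda$ equal $\mathbb R\times\{0\}$. In Case 2 it follows from Theorem 4.1(a).

Normalize the vectors $(t,y(t)-y^*)$ and let $t\in U$ tend to $0$ from either side. This produces a unit vector in $\mathcal T$ with $dt\ge0$ and one with $dt\le0$. Both lie in $L_\lambda$, so they span its two rays. Thus $\mathcal T=L_\lambda$ for every $\lambda$, and the full CQ holds.

If $w\in\mathcal N(\xi(t),y)$, then $y$ is the projection of $y+w$ onto $C(\xi(t))$. Projections are nonexpansive, so $\|y-y(t)\|\le\|F(t,y)+w\|$. This gives (E).

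(b) Let $\lambda\in M$. In Case 1, put $\mu:=\lambda^0-\lambda$. In Case 2, put $\mu:=\mathbf 1_S+\varepsilon\nu^S$, with $\varepsilon>0$ so small that $\mu\ge0$. In both cases $A^T\mu=A^T\theta$, and $\mu_i\ge0$ whenever $\lambda_i=0$. Hence

$$(dt,dy,\mu)=(1,0,\mu)\in\mathcal T^{lin}_{\rm MPEC}(\lambda).$$

Also, $\lambda_j>0$ or $\mu_j>0$. A sequence in $\mathcal F_{\rm KKT}$ realizing this direction would eventually have $t>0$ and a positive $j$-th multiplier. This contradicts (8), so MPEC-ACQ fails.

Furthermore, $\rho((t,y^*),\lambda+t\mu)=o(t)$ as $t\searrow0$. Taking $t\in U$, we see that (E$_\lambda$) would make $(1,0,\mu)$ a tangent direction. So (E$_\lambda$) fails as well.

(c) We are in Case 1, so $\lambda_j^0>0$. By (8), all points of $\mathcal F_{\rm KKT}$ near $(p^*,\lambda^0)$ have $t=0$. However, the points $(t,\chi(t))$ with small $t\in U$, $t<0$, are feasible for (1). $\square$

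Theorems 4.1 and 4.2 together answer Ralph's question for our class of lower-level constraints.

**Corollary 4.3** *The following statements about $(g,z^*,w^*)$ are equivalent:*

*(a) ASC holds.*

*(b) For every admissible program and every $\lambda\in M$, the basic CQ is equivalent to MPEC-ACQ at $\lambda$.*

*(c) For every admissible program, the full CQ implies MPEC-ACQ at some $\lambda\in M$.*

*(d) For every admissible program with $r$ independent of $y$, (E) implies (E$_\lambda$) for some $\lambda\in M$.*

*Furthermore, WASC holds if and only if, for every admissible program and every $\lambda\in M$, local optimality of $(p^*,\lambda)$ for (2) implies local optimality of $p^*$ for (1).*

**Example 4.4** Let $g(x,y)=Ay-h(x)$. Then ASC holds if and only if $h(x)\in\operatorname{range}A$ for all $x$ near $x^*$, that is, if and only if these sets $C(x)$ are described as translates of $K$. Sufficiency is clear from the definition. Necessity is Lemma 3.6 with $S=\{1,\dots,l\}$.

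In particular, ASC fails for $g=(y,\,y-x)$ at the origin. This remains true for $w^*=0$, where the multiplier is unique and WASC holds.

The example also shows that the map $\xi$ is needed in Theorem 4.2. For $w^*=1$, $\xi(u)=u$ and $Z=\mathbb R^2$, program (2) satisfies MPEC-LICQ at every multiplier, whatever the admissible $F$.

### 4.3 Fixed Lower-Level Sets

If $g$ does not depend on $x$, as in [1, 6], then ASC can be read off from a single program.

**Theorem 4.5** *Let $g$ be independent of $x$. Consider an admissible program without upper-level constraints for which $F_u'(p^*)$ has rank $m$, and let $\lambda\in M$.*

*(a) (E$_\lambda$) holds if and only if ASC holds.*

*(b) If $g$ is real analytic, then MPEC-ACQ at $\lambda$, (E$_\lambda$), ASC and (V) are equivalent. If they hold, then (V) holds with every choice of bases.*

**Proof.** (a) Let $(u,y,w)$ be near $(u^*,y^*,w^*)$. By the implicit function theorem, there is $u'$ with $F(u',y)=-w$ and $\|u'-u\|\le c\|F(u,y)+w\|$. This gives (E). Hence ASC implies (E$_\lambda$) by Theorem 4.1(c).

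Conversely, suppose that (E$_\lambda$) holds and ASC fails. Take feasible points $y^k\to y^*$ whose common active set $S$ is a carrier with $J:=\bar S\ne S$. Put

$$\rho_k:=\|g_J(y^k)\|>0,\qquad\lambda^k:=\lambda+\sqrt{\rho_k}\,\mathbf 1_J .$$

Choose $u^k\to u^*$ with $F(u^k,y^k)+A(y^k)^T\lambda^k=0$. Since $\operatorname{supp}\lambda\subseteq J^*\subseteq J$, the residual $\rho$ at $(u^k,y^k,\lambda^k)$ is at most $\rho_k$. Hence some point $(\tilde u^k,\tilde y^k,\tilde\lambda^k)\in\mathcal F_{\rm KKT}$ lies within $c\rho_k$ of it. For large $k$ we have $\tilde\lambda^k_J>0$, so $g_J(\tilde y^k)=0$. This contradicts Lemma 3.3.

(b) We know that (V) implies ASC, and that ASC implies (E$_\lambda$). The latter implies MPEC-ACQ, because the residual is $o(t)$ along every direction in $\mathcal T^{lin}_{\rm MPEC}(\lambda)$.

Now assume MPEC-ACQ at $\lambda$. Let $J$ be a facial carrier, $B$ any basis of $J$, and $v\in K_J$. Since $\operatorname{supp}\lambda\subseteq J$ and $F'_u(p^*)$ is surjective, there is $du$ with $(du,v,\mathbf 1_J)\in\mathcal T^{lin}_{\rm MPEC}(\lambda)$. A feasible sequence realizing this direction eventually has positive multipliers on $J$. We obtain points

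$$y^k=y^*+t_kv+o(t_k)\quad\text{with}\quad g_J(y^k)=0. \tag{9}$$

Near $y^*$, the manifold $\{g_B=0\}$ has an analytic parametrization $\sigma(v)=y^*+v+o(\|v\|)$ over $\ker A_B=\ker A_J$. Suppose that $g_j\circ\sigma$ does not vanish identically near $0$ for some $j\in J$. Let $P\ne0$ be the homogeneous term of lowest degree in its Taylor series. The points in (9) have the form $\sigma(t_kv+o(t_k))$, so $P(v)=0$. Thus $P$ vanishes on $K_J$, which has nonempty interior in $\ker A_J$. This is a contradiction, and (V) follows. $\square$

For analytic constraints, MPEC-ACQ at a single point thus forces exact identities between the constraint functions. As a result, either the gradients alone guarantee MPEC-ACQ, or no Taylor polynomial does.

**Corollary 4.6** *In the setting of Theorem 4.5, let $g$ be real analytic.*

*(a) If $\operatorname{rank}A_J=\min\{|J|,m\}$ for every facial carrier $J$, then MPEC-ACQ holds at every $\lambda\in M$.*

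*(b) Otherwise there is an index $j$ with the following property. For every integer $k\ge2$ and all but at most one $\varepsilon>0$, replacing $g_j$ by $g_j+\varepsilon\|y-y^*\|^{2k}$ makes MPEC-ACQ fail at every $\lambda\in M$. If the original $g$ satisfies ASC and $F(u,y)=y-u$, the modified program still satisfies the full CQ.*

**Proof.** (a) Maximal rank is locally constant, so Theorems 3.4 and 4.5 apply.

(b) Take a facial carrier $J$ of smaller rank, a basis $B$ of $J$, and $j\in J\setminus B$. The manifold $\{g_B=0\}$ has positive dimension. Hence the modified $g_j$ vanishes on it near $y^*$ for at most one $\varepsilon$. The modification preserves convexity and the matrix $A$, hence also Slater's condition. So Theorem 4.5(b) applies.

For $F=y-u$, each $L_\lambda$ is the graph of a function $du\mapsto dy$, as in the proof of Theorem 4.2(a). It depends only on the first two derivatives of $g$ at $y^*$, which are unchanged. If the original $g$ satisfies ASC, these graphs coincide by Theorem 4.1(b). The common graph contains $\mathcal T$ by Proposition 2.2(a). Every $du$ occurs in $\mathcal T$ because the projection is nonexpansive, so the two sets are equal. $\square$

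Analyticity cannot be replaced by smoothness in Theorem 4.5(b).

**Example 4.7** Let $\varphi$ be a $C^\infty$ function with $|\varphi''|\le2$ whose zero set near $0$ is the set $U$ in (7). Take

$$g_1=y_2+y_1^2,\qquad g_2=g_1+\varphi(y_1),\qquad F=y-u,\qquad y^*=0,\quad u^*=(0,1).$$

The facial sets are $\emptyset$ and $\{1,2\}$. Both singletons are carriers, and at boundary points with $\varphi(y_1)\ne0$ only one constraint is active. Hence ASC fails.

Every $(du,dy,\mu)\in\mathcal T^{lin}_{\rm MPEC}(\lambda)$ has $dy_2=0$. Choose $t_k\searrow0$ with $t_k\,dy_1\in U$. The feasible points

$$y^k=(t_k\,dy_1,\,-t_k^2\,dy_1^2),\qquad\lambda^k=\lambda+t_k\mu,\qquad u^k=y^k+A(y^k)^T\lambda^k$$

realize this direction. So MPEC-ACQ holds at every multiplier.

## 5 Summary

For convex $C^2$ lower-level constraints satisfying Slater's condition, we have

$$\text{LICQ}\ \Longrightarrow\ \text{(V)}\ \Longrightarrow\ \text{ASC}\ \Longrightarrow\ \text{WASC}.$$

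Every admissible program satisfies

$$\text{MPEC-ACQ at all multipliers}\ \Longrightarrow\ \text{full CQ}\ \Longrightarrow\ \text{basic CQ},$$

and no multiplier may be omitted on the left (Example 2.3). This second chain can be reversed for all admissible programs exactly when ASC holds (Corollary 4.3). Within our class, ASC is therefore the limit of the equivalence found in [5].

When the upper-level constraints do not involve $y$, ASC is also the exact replacement for LICQ in the transfer of error bounds. WASC is the exact condition that rules out spurious local minimizers.

For a fixed lower-level set with analytic constraints, a surjective $F_u'(p^*)$ and no upper-level constraints, the conditions collapse:

$$\text{MPEC-ACQ at one }\lambda\ \Longleftrightarrow\ (\mathrm E_\lambda)\text{ for all }\lambda\ \Longleftrightarrow\ \text{ASC}\ \Longleftrightarrow\ \text{(V)}.$$

Lower-level constraints that are nonconvex or violate Slater's condition are not covered by these results.
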